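# The Price of Preferences in Multi-Objective Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted-Chebyshev methods for multi-objective bilevel learning (MOBL) seek a Pareto-stationary point that reflects a preference vector $r$. Zhang et al. (2025) report an $O(1/\epsilon)$ rate for every $r$, but their bound concerns a preference-scaled gradient and does not certify alignment with $r$. We determine the cost of obtaining both stationarity and alignment, for every $r$, through a deterministic algorithm and a matching lower bound for randomized algorithms. For fixed $r$ and sufficiently fine alignment, the optimal cost is $\Theta(r_{\max}/(r_{\min}\epsilon))$, whereas earlier analyses are quadratic in this ratio. For the worst $r$, it is $\Theta(\epsilon^{-(d+1)/2})$ with $d=\min\{S,\lfloor\log_\alpha B\rfloor\}$. Here $S$ is the number of objectives, $\alpha$ is the permitted misalignment factor, and $B$ bounds the initial losses. We also find the optimal dependence on the trade-off parameter $u$ of Zhang et al. With two or more objectives, an $O(1/\epsilon)$ rate for all preferences is possible only when $u=O(\epsilon)$.

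## 1 Introduction

**1) Background and motivation:** An MOBL problem has $S$ upper-level (UL) objectives that share a lower-level (LL) problem:
$$
\Phi(x)=[\phi_1(x),\dots,\phi_S(x)],\qquad \phi_s(x)=f^{(s)}(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).
$$
A positive preference vector $r$ selects a trade-off through the weighted-Chebyshev (WC) value $F(x)=\max_s r_s\phi_s(x)$.

The WC-MHGD algorithm of Zhang et al. (2025) chooses a multiplier $\lambda$ in the simplex $\Delta_S$ by minimizing
$$
\|\nabla\Phi(x)(r\odot\lambda)\|^2-u\,\lambda^\top(r\odot\Phi(x)),\tag{1}
$$
where the columns of $\nabla\Phi$ are the hypergradients. For sufficiently small $u$, they show that the first term falls below $\epsilon$ within $O(1/\epsilon)$ iterations, for every $r$.

This leaves two gaps. The weights $r\odot\lambda$ may sum to as little as $r_{\min}$, so converting the bound into $\epsilon$-Pareto stationarity loses a factor $r_{\min}^{-2}$. Also, a small $u$ suppresses the term that enforces alignment. We ask what it costs to close both gaps.

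**2) Technical challenges:** **First**, an objective with a tiny weight affects $F$ only after its loss has become huge. The cost therefore depends on how far an instance can force such losses upward, and $r_{\min}$ alone does not determine this. **Second**, the UL functions are assumed Lipschitz. The standard hard functions for nonconvex optimization have Lipschitz constants that grow with their range, so they cannot be used for these huge losses.

**3) Main contributions:**

- We introduce the *reach* of a preference vector and prove that it determines the oracle complexity (Theorems 5.4 and 5.8).
- The optimal dependence on $r_{\max}/r_{\min}$ is linear. The worst-case exponent of $1/\epsilon$ rises in steps of $1/2$ as alignment tightens, up to $(S+1)/2$. A uniformly random preference costs only a logarithmic factor on average (Corollary 5.9).
- For the normalized residual of (1), the worst-case complexity is $\Theta(\min\{\epsilon^{-(S+1)/2},u\epsilon^{-2}\})$ (Corollary 5.10).
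- As a tool, we show that the classical lower bound for finding stationary points survives when every gradient norm is at most polylogarithmically larger than the target (Lemma 5.6).

## 2 Related Work

Multi-gradient descent reaches $\epsilon$-Pareto stationarity in $O(1/\epsilon)$ iterations (Fliege, Vaz, and Vicente 2019). Without a preference, minimizing one objective already suffices, as Oliveira and Takahashi (2021) discuss. The extra cost that we find therefore comes from alignment.

Subproblem (1) builds on Momma, Dong, and Liu (2022). A dependence on the smallest weight also appears in the WC actor-critic analysis of Hairi et al. (2025). The prox-linear method (Drusvyatskiy and Paquette 2019) can be applied to $F$ and does give alignment. Its guarantee must be invoked at accuracy $\epsilon(r_{\min}/r_{\max})^2$, which again gives quadratic dependence. We know of no earlier lower bound that depends on the preference.

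Gradient hulls of nearly active objectives are a standard tool, used for WC alignment by Yang, Yuan, and Yang (2026), for example. Our steps are of prox-linear type, and Section 4.3 adapts the augmented Chebyshev scalarization of Steuer and Choo (1983). Zero-chains, random rotations and soft projections come from Carmon et al. (2020). The new ingredients are the reach, the recursive chain of Lemma 5.6, and the reduction of Lemma 5.7.

## 3 Preference-Guided MOBL: A Primer

**1) Optimality criterion:** We scale and label the weights so that $r_1=r_{\max}=1$. A point $x$ is *$\epsilon$-Pareto stationary* if $\|\nabla\Phi(x)p\|^2\le\epsilon$ for some $p\in\Delta_S$. We call $r_s\phi_s(x)$ the *level* of objective $s$. The objective is *$\alpha$-active* if its level is at least $F(x)/\alpha$.

**Definition 3.1 (Aligned Stationarity).** Let $\alpha>1$ and $\beta\in[0,1]$. A point $x$ is *$(\epsilon,\alpha,\beta)$-aligned* if some $\lambda\in\Delta_S$ satisfies
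$$
\|\nabla\Phi(x)(r\odot\lambda)\|^2\le\epsilon\,\langle r,\lambda\rangle^2\tag{2}
$$
and puts mass at most $\beta$ on objectives that are not $\alpha$-active.

Condition (2) is $\epsilon$-Pareto stationarity with $p=(r\odot\lambda)/\langle r,\lambda\rangle$. For $\beta=0$, the definition says that no unit direction decreases all $\alpha$-active objectives at a rate above $\sqrt\epsilon$.

We also consider the optimal value of (1), with its first term normalized as in (2) and its second term shifted to be nonnegative:
$$
\mathcal G_u(x)=\min_{\lambda\in\Delta_S}\left\{\frac{\|\nabla\Phi(x)(r\odot\lambda)\|^2}{\langle r,\lambda\rangle^2}+u\big(F(x)-\lambda^\top(r\odot\Phi(x))\big)\right\}.
$$

**2) The reach of a preference:**

**Definition 3.2 (Reach).** For $\mu\ge1$, let $R_1(r,\mu)=1$ and
$$
R_{j+1}(r,\mu)=\max\{1/r_s:\ 1/r_s\le\mu R_j(r,\mu)\}.
$$

Thus $R_j$ is the largest inverse weight reachable from $1$ in $j-1$ hops, each by a factor at most $\mu$. It is nondecreasing in $j$ and constant for $j\ge S$. It satisfies
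$$
R_j(r,\mu)\le\min\{1/r_{\min},\ \mu^{\min\{j,S\}-1}\},\tag{3}
$$
and $r_s=\mu^{1-s}$ attains the second bound.

## 4 The Proposed Threshold Descent Algorithms

### 4.1 Preliminaries

A *round* at $x$ returns all $S$ values and hypergradients at $x$, as in one outer iteration of WC-MHGD. Let $M_\phi$ and $L_\phi$ be Lipschitz constants of the $\phi_s$ and their gradients. The starting point is $0$, and we assume $\phi_s\ge1$ and $\phi_s(0)\le B$. Set
$$
\varrho=\frac{\sqrt\epsilon}{8L_\phi},\qquad \delta=\frac{\epsilon}{16L_\phi},\qquad a=\alpha-3\alpha^2\delta,\qquad \theta_i=Ba^{-i}.
$$
Our algorithms only need estimates with $|\hat\phi_s-\phi_s(x)|\le\delta/16$ and $\|\hat g_s-\nabla\phi_s(x)\|\le\sqrt\epsilon/32$. We clip them so that $\hat\phi_s\ge1$ always and $\hat\phi_s\le B$ at the start.

### 4.2 The Basic Algorithm

The algorithm lowers a threshold geometrically. Objectives above the threshold must decrease at the same rate, whatever their weights. Objectives below it may rise but may not cross it.

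> **Algorithm 1: Threshold Descent.** Set $x=0$, $i=1$, and repeat:
>
> 1. Make one round at $x$ to obtain all $\hat\phi_s,\hat g_s$.
> 2. While $\max_s r_s\hat\phi_s\le\theta_i$, increase $i$ by one.
> 3. Put $t_s=\max\{\hat\phi_s,\theta_i/r_s\}$. Find the value $v$ and a minimizer $d^*$ of
> $$\min_{\|d\|\le\varrho}\ \max_s\ \big(\hat\phi_s+\langle\hat g_s,d\rangle-t_s\big).$$
> 4. If $v>-\delta$, return $x+d^*$. Otherwise replace $x$ by $x+d^*$.

### 4.3 The Augmented Algorithm

When $\beta>0$, we may instead run Algorithm 1 on
$$
\tilde\phi_s=\frac{r_s\phi_s+\beta\phi_1}{r_s+\beta},\qquad \tilde r_s=\frac{r_s+\beta}{1+\beta},\qquad \tilde\alpha=\frac{2\alpha}{\alpha+1}.\tag{4}
$$
This uses the allowance $\beta$ to raise every weight to at least $\beta/2$.

## 5 Oracle Complexity Analysis

**Assumption 5.1 (Smoothness).** Each $\phi_s$ is $M_\phi$-Lipschitz and has an $L_\phi$-Lipschitz gradient.

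Zhang et al. assume that $g$ is strongly convex in $y$ and that $f^{(s)}$, $\nabla f^{(s)}$, $\nabla g$, $\nabla^2_{xy}g$ and $\nabla^2_yg$ are Lipschitz. This gives Assumption 5.1 with $M_\phi=O(\kappa)$ and $L_\phi=O(\kappa^3)$, where $\kappa$ is the LL condition number (Ghadimi and Wang 2018).

**Assumption 5.2 (Reference Point).** Each $\phi_s\ge1$ everywhere, and $\phi_s(0)\le B$.

WC scalarization needs a reference point below all objective values. Assumption 5.2 takes the margin as the unit of loss.

Throughout, $J=\lfloor\log_\alpha B\rfloor$ and $1/0=\infty$. In the two theorems, "small $\epsilon$" means below a threshold that depends only on $\alpha,B,L_\phi,M_\phi$. All proofs are in Appendix B.

**1) Upper bound:**

**Lemma 5.3 (Threshold Descent).** Suppose that $a\ge1+\delta$ and $\sqrt\epsilon\le M_\phi$, and let $j=\max\{1,\lfloor\log_aB\rfloor\}$. Under Assumptions 5.1 and 5.2, Algorithm 1 returns an $(\epsilon,\alpha,0)$-aligned point with $F\le2B$ within
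$$
96B^2\,\frac{L_\phi}{\epsilon}\,R_j\big(r,\,8B^2M_\phi/\sqrt\epsilon\big)
$$
rounds.

**Theorem 5.4 (Upper Bound).** Fix $1<\alpha<B$. For small $\epsilon$ and all $S,r,\beta$, the basic or the augmented algorithm, chosen in advance, returns an $(\epsilon,\alpha,\beta)$-aligned point within
$$
192B^2\,\frac{L_\phi}{\epsilon}\,\min\Big\{R_J\big(r,\,8B^2M_\phi/\sqrt\epsilon\big),\ \frac1\beta\Big\}
$$
rounds.

**Corollary 5.5 (Bilevel Oracle Complexity).** Let $\bar R$ be the minimum above. Under Assumption 5.2 and the assumptions of Zhang et al., the algorithm uses $O(\kappa^3S\bar R/\epsilon)$ UL evaluations and Jacobian-vector products, $\tilde O(\kappa^{3.5}S\bar R/\epsilon)$ Hessian-vector products, and $\tilde O(\kappa^{3.5}\bar R/\epsilon)$ LL gradients.

**2) Lower bound:** We first need a hard function with a large range and small gradients.

**Lemma 5.6 (Bounded-Gradient Chain).** There are universal constants $c,C>0$ with the following property. Let $L,\Delta,\gamma>0$ and $n=L\Delta/\gamma^2\ge C$. There is a distribution over functions $H$ with $L$-Lipschitz gradient such that
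$$
H(0)-\inf H\le\Delta,\qquad \sup\|\nabla H\|\le C\gamma\log^3n,
$$
and every randomized algorithm making at most $cn$ value-and-gradient queries outputs a point with $\|\nabla H\|\ge\gamma$ with probability at least $0.9$.

The next lemma embeds such a function in a problem whose initial losses are at most $B$.

**Lemma 5.7 (Cascade).** Fix $1<\alpha<B$ with $\log_\alpha B$ not an integer. There are constants $c,A,\beta_0>0$, depending only on $\alpha$ and $B$, with the following property. Let $\epsilon$ be small, $\beta\le\beta_0$, and
$$
K=\min\{R_J(r,cM_\phi/\sqrt\epsilon),\,1/\beta\}>1.
$$
Let $H$ be a function from Lemma 5.6 with parameters $(L_\phi/2,K,A\sqrt\epsilon)$. Then there are objectives in the variables $x=(w,z)$ such that:

- Assumptions 5.1 and 5.2 hold;
- each round can be answered with one query to $H$;
- every $(\epsilon,\alpha,\beta)$-aligned point has $\|\nabla H(z)\|<A\sqrt\epsilon$.

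**Theorem 5.8 (Lower Bound).** Fix $1<\alpha<B$ with $\log_\alpha B$ not an integer. There is $c=c(\alpha,B)>0$ such that the following holds for small $\epsilon$ and all $S,r,\beta$. Suppose a randomized algorithm finds an $(\epsilon,\alpha,\beta)$-aligned point with probability at least $1/2$ on every problem satisfying Assumptions 5.1 and 5.2, in every dimension. Then it needs at least
$$
c\,\frac{L_\phi}{\epsilon}\,\min\Big\{R_J\big(r,\,cM_\phi/\sqrt\epsilon\big),\ \frac1\beta\Big\}
$$
rounds in the worst case. In the MOBL class of Zhang et al. with condition number $2\kappa\ge2$, the bound holds for UL oracle calls with $L_\phi=\kappa^2$ and $M_\phi=\kappa$, even if $g$ is known.

The bounds on rounds in Theorems 5.4 and 5.8 agree up to a constant factor and a constant rescaling of $\epsilon$. These constants do not depend on $S,r,\beta,L_\phi$ or $M_\phi$.

**3) Consequences:** We now treat $S\ge2$, $B$, $L_\phi$ and $M_\phi$ as fixed.

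**Corollary 5.9 (Dependence on the Preference).** Fix $\alpha$ as in Theorem 5.8 and let $\beta=0$. As $\epsilon\to0$, the optimal number of rounds behaves as follows.

1. For the worst $r$, it is $\Theta(\epsilon^{-(\min\{S,J\}+1)/2})$.
2. For fixed $r$ and $J\ge2$, it is eventually $\Theta(1/(r_{\min}\epsilon))$, with constants independent of $r$.
3. For $S=2$ and $J\ge2$, there are constants $c,C$ such that it is $\Theta(1/(r_2\epsilon))$ when $r_2\ge C\sqrt\epsilon$ and $\Theta(1/\epsilon)$ when $r_2\le c\sqrt\epsilon$.
4. For $J\ge2$, its average over preferences drawn uniformly from the simplex is $\Theta(\epsilon^{-1}\log(1/\epsilon))$.

By part 1, alignment within a factor $\alpha>\sqrt B$ costs only a constant factor. By part 3, the most extreme preferences are not the hardest ones.

**Corollary 5.10 (Dependence on $u$).** For $\epsilon\le u\le1$ and the worst $r$, the optimal number of rounds for finding $x$ with $\mathcal G_u(x)\le\epsilon$ is
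$$
\Theta\big(\min\{\epsilon^{-(S+1)/2},\ u\,\epsilon^{-2}\}\big).
$$

For constant $u$, this is $\epsilon^{-3/2}$ with two objectives and $\epsilon^{-2}$ with three or more. This does not contradict the bound of Zhang et al. on the scaled gradient. It shows that no algorithm keeps their rate for all $r$ once the multiplier is normalized and $u/\epsilon\to\infty$.

## 6 Conclusion

The cost of preference-guided Pareto stationarity is the single-objective cost times the reach of the preference, capped at $1/\beta$. The effect relies on losses that can grow, as the standard MOBL assumptions allow. If all losses are at most $U$, the proof of Lemma 5.3 bounds the extra factor by $O(U)$. In the bilevel class, our upper and lower bounds differ by one factor of $\kappa$. We have not treated stochastic oracles.

## Appendix A: Geometric interpretation

An active objective of weight $1/R$ has a loss of order $R$. It can descend with slope of order $\sqrt\epsilon$ over a distance of order $R/\sqrt\epsilon$. Over that distance, an inactive objective can climb by about $RM_\phi/\sqrt\epsilon$ and then take over. This is one hop in Definition 3.2.

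The climbing objective must stop before it becomes $\alpha$-active, since two active objectives with opposite slopes would give a solution. Each hop therefore lowers $F$ by a factor $\alpha$. This is why the number of hops is governed by $\log_\alpha B$.

## Appendix B: Theoretical proofs

Write $e=\sqrt\epsilon$. Let $\sigma$ equal $0$ on $(-\infty,0]$, equal $10t^3-15t^4+6t^5$ on $[0,1]$, and equal $1$ on $[1,\infty)$. It is $C^2$, with $0\le\sigma'\le2$.

### B.1 Proof of Lemma 5.3

Note that $\delta=e\varrho/2$, and that $a\ge1+\delta$ implies $\delta\le1$. For $\|d\|\le\varrho$,
$$
|\phi_s(x+d)-\hat\phi_s-\langle\hat g_s,d\rangle|\le\frac\delta{16}+\frac{e\varrho}{32}+\frac{L_\phi\varrho^2}2=\frac\delta4.\tag{5}
$$
Call the iterations that use threshold $\theta_i$ *epoch $i$*. After an accepted step in epoch $i$, the new estimates satisfy
$$
\hat\phi_s^{\,+}\le\max\{\hat\phi_s,\theta_i/r_s\}-\delta/2.\tag{6}
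$$
In particular, $r_s\hat\phi_s\le\theta_{i-1}$ throughout epoch $i$. Since $\hat\phi_1\ge1$, the algorithm never passes the first epoch with $\theta_i<1$. Every threshold used is therefore at least $1/a\ge1/\alpha$.

*Correctness.* Suppose $v>-\delta$ in epoch $i$, and let $\bar x=x+d^*$. Let $p\in\Delta_S$ be an optimal dual solution in Step 3. By the minimax theorem,
$$
v=\sum_sp_s(\hat\phi_s-t_s)-\varrho\Big\|\sum_sp_s\hat g_s\Big\|.
$$
Since $\hat\phi_s\le t_s$, we get $\|\sum_sp_s\hat g_s\|<e/2$. Hence $\|\nabla\Phi(\bar x)p\|\le e/2+e/32+e/8<e$.

If $p_s>0$, then $s$ attains the maximum in Step 3 at $d^*$, and (5) gives $r_s\phi_s(\bar x)\ge\theta_i-2\delta$. Since $v\le0$, (5) also gives $F(\bar x)\le a\theta_i+\delta\le2B$. Moreover,
$$
(\alpha-a)\theta_i\ge3\alpha\delta\ge(2\alpha+1)\delta,
$$
so $\alpha(\theta_i-2\delta)\ge F(\bar x)$. Thus $p$ is supported on $\alpha$-active objectives, and $\lambda_s\propto p_s/r_s$ certifies alignment.

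*Number of rounds.* In an epoch with $\theta_i<1$, each accepted step lowers $\hat\phi_1\in[1,B]$ by at least $\delta/2$. That epoch has at most $2B/\delta$ accepted steps.

Now let $\theta_i\ge1$, so that $i\le j$. Let $Y_i$ be the largest $1/r_s$ among objectives with $r_s\hat\phi_s>\theta_i$ at the start of epoch $i$, or $1$ if there is none. By (6), and because $\theta_{i-1}-\theta_i\ge\delta$, the epoch has at most
$$
\lceil2(\theta_{i-1}-\theta_i)Y_i/\delta\rceil\le3(\theta_{i-1}-\theta_i)Y_i/\delta
$$
accepted steps. Put $\bar Y_i=\max_{l\le i}Y_l$. The first $i$ epochs take at most $3B\bar Y_i/\delta$ steps and travel at most $6B\bar Y_i/e$.

An objective above a threshold $\theta\ge1$ has $1/r_s<\hat\phi_s$. Therefore $Y_1\le B$ and, when $\theta_{i+1}\ge1$,
$$
Y_{i+1}\le B+1+6BM_\phi\bar Y_i/e\le8BM_\phi\bar Y_i/e.
$$
Let $\mu=8B^2M_\phi/e$. If $\bar Y_i\le BR_i(r,\mu)$, then $Y_{i+1}\le\mu R_i(r,\mu)$. As $Y_{i+1}$ is an inverse weight, this gives $Y_{i+1}\le R_{i+1}(r,\mu)$. By induction, $\bar Y_i\le BR_i(r,\mu)$.

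The number of rounds is thus at most $(3B^2R_j+2B)/\delta+1\le6B^2R_j/\delta$. ∎

### B.2 Proofs of Theorem 5.4 and Corollary 5.5

For small $\epsilon$, Lemma 5.3 applies and $\lfloor\log_aB\rfloor=J$. This gives the bound involving $R_J$.

The objectives in (4) are convex combinations of the original ones, so they satisfy the same assumptions. Since $1/\tilde r_{\min}\le2/\beta$, Lemma 5.3 and (3) bound the cost of the augmented algorithm by $192B^2L_\phi/(\beta\epsilon)$.

Let $\tilde\lambda$ certify its output, and put $\lambda=(\tilde\lambda+\beta\mathbf e_1)/(1+\beta)$, where $\mathbf e_1$ is the first coordinate vector. Then
$$
\nabla\Phi\,(r\odot\lambda)=\nabla\tilde\Phi\,(\tilde r\odot\tilde\lambda),\qquad \langle r,\lambda\rangle=\langle\tilde r,\tilde\lambda\rangle,
$$
so (2) holds. If $\tilde\lambda_s>0$, then $r_s\phi_s+\beta\phi_1\ge(F+\beta\phi_1)/\tilde\alpha$. Since $\beta\phi_1\le F$, this implies $r_s\phi_s\ge(2/\tilde\alpha-1)F=F/\alpha$. So $\lambda$ puts mass at most $\beta$ on inactive objectives. The output also has $F\le(1+\beta)2B\le4B$.

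For the corollary, the errors in values and hypergradients are at most $\mathrm{poly}(\kappa)$ times the errors in the LL solution and the $S$ linear systems (Ghadimi and Wang 2018). Warm-started accelerated gradient descent and conjugate gradients reach the required accuracy in $\tilde O(\sqrt\kappa)$ steps each. ∎

### B.3 Proof of Lemma 5.6

In this proof, $C$ denotes universal constants.

**Step 1: A recursive chain.** Set
$$
E_0=6,\qquad T_k=2+\frac{E_k}{(k+1)^2},\qquad E_{k+1}=2E_k+2T_k.
$$
Since $\prod_k(1+(k+1)^{-2})<\infty$, we have $2^k\le E_k\le C2^k$. Define
$$
h_0(t)=-\int_{-\infty}^t\sigma(3-|v|)\,dv,\qquad \Lambda_k(t)=\int_{-\infty}^t\sigma(v-1)\,\sigma(2T_k+1-v)\,dv.
$$
Then $h_0'=-1$ on $[-2,2]$ and $\Lambda_k'=1$ on $[2,2T_k]$. Also $0\le\Lambda_k\le2T_k$ and $|\Lambda_k''|\le2$.

For $\xi=(\xi',\xi'')\in\mathbb R^{2^k}\times\mathbb R^{2^k}$, let $t$ be the last coordinate of $\xi'$, and let $\chi=\sigma(t/T_k-1)$. Put
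$$
h_{k+1}(\xi)=(1-\chi)\,h_k(\xi')+\chi\,\big(h_k(\xi'')-E_k\big)-\Lambda_k(t).
$$
We prove four properties by induction on $k$.

**(a)** *We have $-E_k\le h_k\le0$, and all partial derivatives of $h_k$ are nonpositive.*

The range follows from the recursion. Differentiating $\chi$ produces a nonnegative multiple of $h_k(\xi'')-E_k-h_k(\xi')\le0$. All other terms in the derivative are nonpositive.

**(b)** *If all coordinates are at least $-2$ and the last is at most $2$, then some $l$ has $\xi_l\le E_k$ and $\partial_lh_k\le-1$.*

This holds for $h_0$. For $h_{k+1}$, property (a) rules out cancellation, and there are three cases.

- If $t\le2$, then $\chi=0$, and we apply the hypothesis to $\xi'$.
- If $2<t\le2T_k$, then $\Lambda_k'(t)=1$, and we use the coordinate $t$.
- If $t>2T_k$, then $\chi=1$, and we apply the hypothesis to $\xi''$.

**(c)** *On the open set where $|\xi_l|<1$ for all $l\ge j$, the function $h_k$ depends only on $\xi_1,\dots,\xi_j$.*

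This is trivial for $h_0$. For $h_{k+1}$ and $j\le2^k$, we have $|t|<1$, so $h_{k+1}(\xi)=h_k(\xi')$. For $j>2^k$, apply the hypothesis to $\xi''$.

**(d)** *We have $G_k:=\sup\|\nabla h_k\|\le C(k+1)^3$ and $\|\nabla^2h_k\|\le C$.*

The two copies of $h_k$ enter through a convex combination. Hence $G_{k+1}\le G_k+4E_k/T_k+1\le G_k+5(k+1)^2$, which gives the first bound.

For a direction $d$, let $d^-$ omit its last coordinate. We claim that
$$
|d^\top\nabla^2h_k\,d|\le A_k\|d\|^2+2\|d^-\|^2,
$$
where $A_0=2$ and $A_{k+1}=A_k+C(G_k/T_k+E_k/T_k^2)$. The increment covers all terms containing a derivative of $\chi$. The term $\Lambda_k''$ contributes at most $2d_t^2$, where $d_t$ is the component of $d$ along $t$. The claim then follows from $\|d'^-\|^2+d_t^2+\|d''^-\|^2=\|d^-\|^2$. The increments are $O((k+1)^52^{-k})$, so $A_k$ is bounded.

**Step 2: Negative coordinates.** Let $N=2^k$, and let $\mathrm{dist}(\xi)$ be the distance from $\xi$ to $[-1,\infty)^N$. Let $W=\mathrm{dist}^2/2$ where $\mathrm{dist}\le1$, and $W=\mathrm{dist}-1/2$ elsewhere. This is the Moreau envelope of $\mathrm{dist}$, so it is $1$-Lipschitz with a $1$-Lipschitz gradient. The function $h=h_k+W$ still has property (c).

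Whenever $\xi_N\le2$, there is a unit vector $v$ with
$$
\langle\nabla h(\xi),v\rangle\le-1,\qquad \langle\xi,v\rangle\le E_k.\tag{7}
$$
If some coordinate is below $-2$, take $v=-\nabla W(\xi)$. It is a nonnegative unit vector supported on negative coordinates, so (a) gives (7). Otherwise take the coordinate vector from (b), noting that $\nabla W\le0$ coordinatewise.

**Step 3: Unbounded queries.** Let $G=G_k+1$ and $Z=2(G+1)E_k$. On $\mathbb R^D$, define
$$
\Pi(z)=\frac z{\|z\|}\int_0^{\|z\|}\big(1-\sigma(t/Z-2)\big)dt,\qquad V(z)=(G+1)\int_0^{\|z\|}\sigma(t/Z-1)\,dt.
$$
The map $\Pi$ is the identity for $\|z\|\le2Z$. It is $1$-Lipschitz, has norm at most $3Z$, and has second derivative at most $C/Z$.

Let $U$ have uniformly random orthonormal columns $u_1,\dots,u_N$, and set
$$
H_0(z)=h(U^\top\Pi(z))+V(z).
$$
Then $\nabla H_0$ is $C_0$-Lipschitz for a universal $C_0$. Also $\|\nabla H_0\|\le2G+1$ and $H_0(0)-\inf H_0\le E_k$.

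We claim that $\langle u_N,\Pi(z)\rangle\le2$ implies $\|\nabla H_0(z)\|\ge1/2$. If $\|z\|\ge2Z$, then $\|\nabla V\|=G+1$, while the other term has gradient norm at most $G$. If $\|z\|<2Z$, then $\nabla V(z)=tz$ with $0\le t\le(G+1)/Z$. By (7), the derivative of $H_0$ along $Uv$ is at most $-1+(G+1)E_k/Z=-1/2$.

**Step 4: Hiding the chain.** Fix the algorithm's random seed. Let $z^1,\dots,z^{N-1}$ be its queries and $z^N$ its output. Consider a modified oracle that answers query $j$ with $h(\xi)$ replaced by $h(\xi_1,\dots,\xi_j,0,\dots,0)$.

Under this oracle, $z^j$ depends only on $u_1,\dots,u_{j-1}$. Given these vectors, each $u_l$ with $l\ge j$ is uniform on the unit sphere of their orthogonal complement. Markov's inequality gives
$$
\Pr\big[|\langle u_l,\Pi(z^j)\rangle|\ge1\big]\le\frac{9Z^2}{D-N}.
$$
Take $D\ge N+90N^2Z^2$. With probability at least $0.9$, none of these events occurs. By (c), the modified and true oracles then produce the same run, and Step 3 gives $\|\nabla H_0(z^N)\|\ge1/2$.

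Finally, set
$$
H(z)=\frac{4C_0\gamma^2}{L}\,H_0\Big(\frac{Lz}{2C_0\gamma}\Big),
$$
and choose the largest $k$ with $4C_0E_k\le n$. Then $N=\Theta(n)$, and all the claims follow. ∎

### B.4 Proof of Lemma 5.7

In this proof, $C$ depends only on $\alpha$ and $B$.

**Step 1: Parameters.** Since $\alpha^J<B$, we can choose $\nu\in(0,1/4]$ with $(\alpha(1+4\nu))^J\le B$. Put $\ell_i=B(\alpha(1+4\nu))^{1-i}$. For $i\le J$,
$$
(1-\nu)\ell_i\ge\alpha(1+2\nu)\ell_{i+1},\qquad \ell_{i+1}\ge1.\tag{8}
$$
Set
$$
\beta_0=\frac{\nu^2}{16B},\qquad \zeta=\frac{\nu^2}{24},\qquad A=\frac{2(B^2+2)}\zeta,\qquad \mu=\frac{cM_\phi}e.
$$
Write $R_i=R_i(r,\mu)$ and $K_i=\min\{R_i,1/\beta\}$. Let $d$ be the first index with $K_d=K$. Then $2\le d\le J$, the values $R_1<\dots<R_d$ are distinct, and $K_i=R_i$ for $i<d$. Relabel the objectives so that $r_i=1/R_i$ for $i\le d$.

Define nondecreasing lengths $D_i=\zeta K_i/e$ and breakpoints $w_0=0$, $w_i=w_{i-1}+D_i$. Let $m_i=w_{i-1}+D_i/2$ and $m_0=-\infty$.

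**Step 2: The objectives.** For $i\le d$ and $w\in\mathbb R$, let
$$
P_i(w)=\ell_i\Big(1-\nu\,\frac{w-w_{i-1}}{D_i}\Big),
$$
$$
q_i(w)=r_i+\big(P_i(w)-r_i\big)\,\sigma\Big(\frac{2(w-w_{i-2})}{D_{i-1}}\Big)\Big[1-\sigma\Big(\frac{2(w-m_i)}{D_i}\Big)\Big].
$$
For $i=1$, the first $\sigma$-factor is replaced by $1$.

We have $q_i=P_i$ on $[m_{i-1},m_i]$. For $i\ge2$, we have $q_i=r_i$ outside $[w_{i-2},w_i]$, and $(1-\nu)\ell_i\le P_i\le(1+\nu)\ell_i$ inside. Likewise, $q_1=1$ for $w\ge w_1$, and $P_1\ge(1-\nu)\ell_1$ for $w\le w_1$. Hence $q_i\ge r_i$ everywhere.

Let $\omega(t)=\int_{-\infty}^t\sigma(v/\nu)\,dv$. Then $t-\nu\le\omega(t)\le\max\{t,0\}$, and $\omega'=1$ wherever $\omega>\nu$. Define the barrier
$$
b(w,z)=\omega\big(H(z)-H(0)+Ae(w-w_{d-1})\big)
$$
and the objectives
$$
\phi_1=q_1+b,\qquad \phi_i=q_i/r_i\quad(2\le i\le d),\qquad \phi_s\equiv1\quad(s>d).
$$
One query to $H$ answers a round.

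**Step 3: The assumptions.** All objectives are at least $1$. At the origin, $\phi_1=B$ and the others equal $1$.

For $2\le i\le d$, we use $R_i\le\mu R_{i-1}$ and $D_i\ge D_{i-1}=\zeta R_{i-1}/e$ to get
$$
|\phi_i'|\le\frac{CR_i}{D_{i-1}}\le CcM_\phi,\qquad |\phi_i''|\le\frac{CR_i}{D_{i-1}^2}\le CcM_\phi e.
$$
For objective 1, we have $|q_1'|\le Ce$ and $|q_1''|\le Ce^2$. The argument of $\omega$ has gradient norm at most $\Gamma=Ce\log^3(L_\phi K/\epsilon)$. So $b$ is $\Gamma$-Lipschitz, and its gradient is $(L_\phi/2+C\Gamma^2)$-Lipschitz.

Since $K\le\mu^{J-1}$, we have $\Gamma\to0$ as $\epsilon\to0$, uniformly in $S,r,\beta$. Assumption 5.1 therefore holds for small $c$ and small $\epsilon$.

**Step 4: Aligned points are stationary for $H$.** Suppose that $\lambda$ certifies alignment of $(w,z)$ and that $\|\nabla H(z)\|\ge Ae$. Put $\rho=\langle r,\lambda\rangle\in(0,1]$ and $\Psi=\sum_s\lambda_sr_s\phi_s$. By (2), $\|\nabla\Psi\|\le e\rho$. The $z$-component of this inequality gives $\lambda_1\omega'Ae\le e\rho$. Since $A\ge4$,
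$$
\lambda_1\partial_wb\le e\rho,\qquad\text{and}\qquad \lambda_1\le\rho/4\ \text{ whenever }b>\nu.\tag{9}
$$

*Case 1: $w>m_d$.* Here $b\ge A\zeta K/2-K-\nu\ge B^2>\alpha B$. All other levels are at most $B$, so only objective 1 is active. Then $\lambda_1\ge1-\beta>1/4$, contradicting (9).

*Case 2: $w\in(m_{i-1},m_i]$ for some $i\le d$.* Here $F\ge q_i\ge(1-\nu)\ell_i$. By (8), every active objective has level at least $(1+2\nu)\ell_{i+1}\ge1+2\nu$.

On this interval, $q_j=r_j$ unless $j\in\{i-1,i,i+1\}$, where indices outside $\{1,\dots,d\}$ are ignored. The functions $q_{i-1}$ and $q_i$ are nonincreasing. Objective $i+1$ has level at most $(1+\nu)\ell_{i+1}$, so it is inactive. Thus
$$
\lambda_{i+1}q_{i+1}'\le4B\beta/D_i.\tag{10}
$$

Let $\mathcal A=\{j\in\{i-1,i\}:q_j(w)\ge1+\nu\}$. We claim that
$$
q_j'\le-\nu^2/D_j\qquad\text{for }j\in\mathcal A.\tag{11}
$$
For $j=i$, we have $q_i'=-\nu\ell_i/D_i$. For $j=i-1$, the bracket in the definition of $q_j$ equals $(q_j-r_j)/(P_j-r_j)\ge\nu/\ell_j$, and $q_j'$ is at most $P_j'$ times this bracket. This proves (11).

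An active objective outside $\mathcal A$ must be objective 1, with $b>\nu$. By (9), the mass of $\lambda$ outside $\mathcal A$ is therefore at most $\beta+\rho/4\le1/2$. Put $\Sigma=\sum_{j\in\mathcal A}\lambda_j/K_j$. For $j\in\mathcal A$ we have $K_j\le K_i\le1/\beta$ and $r_j\le1/K_j$. Hence
$$
\Sigma\ge\frac1{2K_i}\ge\frac\beta2,\qquad \rho\le\Sigma+\beta+\frac\rho4,
$$
which gives $\rho\le4\Sigma$. Combining (9), (10) and (11),
$$
\partial_w\Psi\le-\frac e\zeta(\nu^2-8B\beta)\,\Sigma+e\rho\le-12e\Sigma+e\rho\le-2e\rho.
$$
This contradicts $\|\nabla\Psi\|\le e\rho$. ∎

### B.5 Proof of Theorem 5.8

Let $K$ be as in Lemma 5.7. If $\beta\le\beta_0$ and $K>1$, that lemma turns the algorithm into one that finds $z$ with $\|\nabla H(z)\|<Ae$. By Lemma 5.6, it needs $\Omega(L_\phi K/(A^2\epsilon))$ rounds.

Otherwise $K\le1/\beta_0$, and it suffices to prove $\Omega(L_\phi/\epsilon)$. Take $H$ from Lemma 5.6 with parameters $(L_\phi,B-1,2e)$, and let every objective equal $B+H-H(0)$. Then (2) reads $\|\nabla H\|\le e$, and the bound follows.

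For the bilevel statement, take a hard instance with $L_\phi=\kappa^2$ and $M_\phi=\kappa$, and set
$$
g(x,y)=\frac{\|y\|^2}{2\kappa}-\langle x,y\rangle,\qquad f^{(s)}(x,y)=\phi_s(y/\kappa).
$$
Then $y^*(x)=\kappa x$, so the hyper-objectives are the $\phi_s$. The function $g$ is $(1/\kappa)$-strongly convex in $y$, with a $2$-Lipschitz gradient and a constant Hessian. Each $f^{(s)}$ is $1$-Lipschitz with a $1$-Lipschitz gradient. One round simulates any UL call, and calls to $g$ reveal nothing about the instance. ∎

### B.6 Proofs of Corollaries 5.9 and 5.10

**Corollary 5.9.** Apply Theorems 5.4 and 5.8, in both of which $\mu=\Theta(\epsilon^{-1/2})$. Part 1 follows from (3) and its equality case. Part 2 holds because $R_2=1/r_{\min}$ once $\mu\ge1/r_{\min}$. For part 3, $R_J$ equals $1/r_2$ if $1/r_2\le\mu$ and equals $1$ otherwise.

For part 4, condition on which weight is largest and normalize it to $1$. The remaining weights have density proportional to $(1+\sum_{s\ge2}r_s)^{-S}$ on $(0,1)^{S-1}$, which lies between positive constants. Moreover,
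$$
r_2^{-1}\,\mathbf 1[r_2\ge1/\mu]\le R_J\le\sum_sr_s^{-1}\,\mathbf 1[r_s\ge\mu^{1-S}].
$$
Both outer expressions have expectation $\Theta(\log\mu)$. ∎

**Corollary 5.10.** Put $\eta=\epsilon/u\in[\epsilon,1]$.

For the lower bound, take $\alpha=B^{1/(S+1/2)}$, so that $J=S$. Since $F\ge1$, every inactive objective has $F-r_s\phi_s\ge1-1/\alpha$. Hence $\mathcal G_u(x)\le\epsilon$ implies that $x$ is $(\epsilon,\alpha,\beta)$-aligned with $\beta=\min\{1,\eta\alpha/(\alpha-1)\}$. Theorem 5.8 with $r_s=\mu^{1-s}$ gives the claimed bound.

For the upper bound, take accuracy $\epsilon/2$ and $\alpha-1=\beta=\eta/(16B)$. Use $\max\{L_\phi,20B\}$ as the smoothness constant. Then $\tilde\alpha-1\ge\epsilon/(48B)\ge13\delta$ and $\tilde\alpha\le\alpha\le2$, so Lemma 5.3 applies to both algorithms. By (3) and Section B.2, one of them uses
$$
O\big(\epsilon^{-1}\min\{\epsilon^{-(S-1)/2},1/\eta\}\big)
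$$
rounds. Its output has $F\le4B$, and its multiplier satisfies
$$
F-\lambda^\top(r\odot\Phi)\le F\,(1-1/\alpha+\beta)\le\eta/2.
$$
Therefore $\mathcal G_u\le\epsilon/2+u\eta/2=\epsilon$. ∎
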